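\documentclass[10pt,a4paper]{amsart}
\usepackage{mathrsfs,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[body={15cm,24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Pp}{\mathscr P_p}
\newcommand{\E}{\mathbb E}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}

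\title[A single-agent criterion for attainability]{Attainability of a probabilistic target in Wasserstein spaces: a single-agent criterion with a sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study small-time local attainability (STLA) of a set of probability measures defined by integral constraints, for a multiagent system driven by a Lipschitz nonlocal differential inclusion in the $p$-Wasserstein space. For Lipschitz constraints satisfying a qualification condition, we prove that STLA at a boundary point holds if and only if the constraints can be made strict in arbitrarily small time from that point, with a two-sided estimate. When the agents can stand still, or can follow a regular drift that does not increase the constraints, we give a sufficient condition of arbitrary order. It involves a single non-interacting agent and allows equality constraints. In this setting, for Lipschitz constraints, a gain of order $t^k$ for that agent, $k\ge2$, yields a H\"older estimate for the minimum time at the target point with exponent $1/(k+p(k-2))$. This exponent is optimal for all $p\ge1$ and all integers $k\ge2$.
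\end{abstract}

\maketitle

\section{Introduction}

A population of indistinguishable agents in $\Rd$, too numerous to be tracked one by one, is described at time $t$ by a probability measure $\mu_t$. Suppose that each agent picks its velocity in a set which depends on its own position and on the state of the whole population. Then
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(\mu_t,x).
\end{equation}
Here $F$ is a Lipschitz set-valued map with compact convex images, defined on $\Pp\times\Rd$, where $\Pp$ is the Wasserstein space of order $p\in[1,+\infty[$. The images may have empty interior, so that some directions are available only through manoeuvres of higher order.

\medskip

Given a family $\Phi$ of observables, we want to steer the population to the target
\[
\tilde S:=\{\mu\in\Pp:\ \sigma_\Phi(\mu)\le0\},\qquad \sigma_\Phi(\mu):=\sup_{\phi\in\Phi}\int_{\Rd}\phi\,d\mu,
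\]
and we denote by $\tilde T_p(\mu)$ the minimum time needed from $\mu$. Small-time local attainability (STLA) at $\hat\mu\in\tilde S$ means that $\tilde T_p(\mu)\to0$ as $\mu\to\hat\mu$. If it holds at all points of the target, then $\tilde T_p$ is continuous, which is needed to treat it as a viscosity solution of a Hamilton--Jacobi--Bellman equation as in \cite{CMNP,CM}.

\medskip

In finite dimension, conditions of higher order for STLA can be found in \cite{KQ,BFS,Sor}. A condition of order $k$ typically gives the H\"older exponent $1/k$. For measures, and without interaction, a condition for the Lipschitz continuity of $\tilde T_p$ was given in \cite{Cav}.

More recent works treat nonlocal equations in which one control acts on all the agents. Averboukh and Kolpakova \cite{AK} characterize the minimum time for a closed target and give a sufficient condition for its continuity. Goncharova, Pogodaev and Staritsyn \cite{GPS} prove local controllability of finitely many observables for driftless systems that are smooth in the measure. They assume a rank condition on nonlocal Lie brackets, which are studied further in \cite{BHPT}.

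\medskip

The closest result is the main theorem of Cavagnari and Marigonda \cite[Theorem 5.9]{CM}, which derives STLA for \eqref{eq:CE} from \emph{$(r,Q)$-attainability}. This property requires continuous functions $r$ and $Q$, with $r\le\min\{1,1/(2L)\}$ vanishing only at $0$, where $L$ is a Lipschitz constant of $F$. From every $\mu\notin\tilde S$, with $q=\sigma_\Phi(\mu)$, some solution of \eqref{eq:CE} must lower $\sigma_\Phi$ by at least $-2Q(r(q),q)>0$ within time $r(q)$. Moreover, $r(q)/|Q(r(q),q)|$ must be decreasing and integrable. The condition is not necessary. To check it, one has to construct trajectories of the interacting system from every measure outside the target.

\medskip

Our purpose is to replace it with conditions at the point $\hat\mu$ alone. Let $R_{\hat\mu}(t)$ be the supremum of the radii of the balls around $\hat\mu$ that can be steered to $\tilde S$ within time $t$. Throughout, the averages of the observables are assumed to be uniformly equicontinuous on bounded sets.

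The first result, Theorem \ref{thm:A}, holds for every $F$. If $\Phi$ is Lipschitz and qualified at a point with $\sigma_\Phi(\hat\mu)=0$, then for small $t$ the radius $R_{\hat\mu}(t)$ is comparable with the largest decrease of $\sigma_\Phi$ that can be obtained from $\hat\mu$ within time $t$. This gives a necessary and sufficient condition for STLA, with no uniformity or integrability requirement. For one observable, qualification holds if $\supp\hat\mu$ contains a noncritical point. For one observable and $p=1$, it holds whenever $\tilde S\ne\mathscr P_1$.

The main result, Theorem \ref{thm:B}, removes the controlled interacting system from the condition. It assumes a \emph{neutral drift}, that is, a regular selection of $F$ which does not increase the averages of the observables. The basic case is $0\in F$. It also uses a \emph{saturated} family $\Phi$, which can be chosen so as to include equality constraints. Let $g(t)$ be the average gain that a single agent, having no influence on the others, can obtain in time $t$ on the least favourable observable. If $g(t)>0$ for all small $t$, then STLA holds at $\hat\mu$. For Lipschitz $\Phi$, small $t$ and $g(t)\le1$ we obtain
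\begin{equation}\label{eq:intro}
R_{\hat\mu}(t)\ \ge\ c\,g(t)\,\min\Big\{1,\Big(\frac{g(t)}{t^2}\Big)^p\Big\}.
\end{equation}
When $0\in F$ and $\Phi$ is compact and nondegenerate, the condition $g>0$ characterizes STLA for all interactions with the given $F(\hat\mu,\cdot)$ (Corollary \ref{cor:equiv}). When $0\in F$ and there are finitely many $C^1$ constraints, it follows from ordinary Lie bracket conditions of any order, although $F$ is merely Lipschitz in the measure (Proposition \ref{prop:bracket}).

The difficulty is that the interaction perturbs each agent by $O(t^2)$, which swamps a gain of order $t^k$ when $k>2$. We therefore let only a fraction $\lambda$ of the population manoeuvre. The gain becomes $\lambda g(t)$, while the error becomes $\lambda^{1+1/p}t^2$. A fixed point argument then lands exactly on the target. Acting on a small part of a crowd with a dissipative drift is an idea from sparse stabilization \cite{CPRT}. A fixed point on the curve of measures seen by the agents is used in \cite{CM} to prove existence of trajectories.

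For $g(t)\simeq t^k$ with $k\ge2$, estimate \eqref{eq:intro} gives the H\"older exponent $1/(k+p(k-2))$ at $\hat\mu$. Proposition \ref{prop:sharp} shows that it is optimal for every integer $k\ge2$. Thus the classical exponent $1/k$ can fail from order three on.

\medskip

Section \ref{sec:prelim} collects the tools. Section \ref{sec:traj} contains the estimates on trajectories, and Section \ref{sec:targets} the assumptions on the target. The two theorems are proved in Section \ref{sec:time}. Section \ref{sec:comp} deals with Lie brackets, optimality and Petrov's condition.

\section{Preliminaries and notation}\label{sec:prelim}

We refer to \cite{AGS} for optimal transport and to \cite{AC,AF} for set-valued analysis. We use the following notation.

\medskip
\begin{center}\small
\begin{tabular}{ll}
$\Pp$, $W_p$ & probability measures on $\Rd$ with finite $p$-th moment, and their distance;\\
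$|\mu|_p$ & the quantity $W_p(\mu,\delta_0)$;\\
$\|X\|_p$, $\Law X$ & the $L^p$ norm and the law of a random variable;\\
$\Gamma_t$ & the space $C([0,t];\Rd)$;\\
$\mathscr P(\Gamma_t)$ & probability measures on $\Gamma_t$, with the narrow topology;\\
$\eta_s$ & the marginal at time $s$ of $\bet\in\mathscr P(\Gamma_t)$.
\end{tabular}
\end{center}
\medskip

If $\Law X_0=\eta_0$, then by disintegration we can enlarge the probability space and extend $X_0$ to a random curve with law $\bet$. We do so without further comment. Mixing transport plans gives
\begin{equation}\label{eq:convex}
W_p^p\big((1-\lambda)\nu+\lambda\nu',\theta\big)\le(1-\lambda)W_p^p(\nu,\theta)+\lambda W_p^p(\nu',\theta),\qquad\lambda\in[0,1].
\end{equation}

\begin{theorem}[Kakutani--Fan--Glicksberg, see \cite{Fan}]\label{thm:KF}
Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every map $\mathcal K\rightrightarrows\mathcal K$ with closed graph and nonempty convex images has a fixed point.
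\end{theorem}

\begin{theorem}[Lipschitz selection, see {\cite[Section 9.4]{AF}}]\label{thm:Steiner}
For $K\subseteq\Rd$ nonempty, compact and convex, and $u\in\Rd$, let $\mathrm P(K,u)$ be the Steiner point of $K\cap\overline B(u,2\,\mathrm{dist}(u,K))$. Then $\mathrm P(K,u)\in K$, and $\mathrm P(K,u)=u$ if $u\in K$. Moreover, $\mathrm P$ is Lipschitz in $(K,u)$, for the Hausdorff distance, with a constant depending only on $d$.
\end{theorem}

\section{Admissible trajectories}\label{sec:traj}

The following assumption, which is that of \cite{CM}, is in force from now on.

\begin{hypothesis}\label{HF}
The map $F:\Pp\times\Rd\rightrightarrows\Rd$ has nonempty compact convex images. It is $L$-Lipschitz for the distance $W_p(\nu,\nu')+|x-x'|$. We put $K_F:=\max\{|v|:v\in F(\delta_0,0)\}$.
\end{hypothesis}

Set $f(\nu,x,u):=\mathrm P(F(\nu,x),u)$. This map is $\Lambda$-Lipschitz in $(\nu,x)$ for some $\Lambda=\Lambda(d,L)\ge L$.

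\begin{definition}[Environments and admissible trajectories]
An \emph{environment} is a curve $\bth\in C([0,t];\Pp)$. We denote by $S^{\bth}(x)$ the set of absolutely continuous solutions of $\dot\gamma(s)\in F(\theta_s,\gamma(s))$, $\gamma(0)=x$. We denote by $\Xi(\mu,\bth)$ the set of $\bet\in\mathscr P(\Gamma_t)$ with $\eta_0=\mu$ that are concentrated on $\bigcup_xS^{\bth}(x)$.

An environment $\bth$ is an \emph{admissible trajectory} from $\mu$ if $\theta_s=\eta_s$ for all $s$, for some $\bet\in\Xi(\mu,\bth)$. We write $\mathcal A_t(\mu)$ for the set of measures reached from $\mu$ by admissible trajectories at times $s\in[0,t]$.
\end{definition}

By the superposition principle \cite[Proposition 3.7]{CM}, these are the $W_p$-continuous solutions of \eqref{eq:CE}. They can be restricted and concatenated. The next two lemmas are variants of results in \cite[Section 3]{CM}, and we prove them in the form we need.

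\begin{lemma}[Bounds and compactness]\label{lem:comp}
Let $m>0$, $0<t\le\bar t$ and $\mu\in\Pp$.
\begin{enumerate}
\item There is $C_0=C_0(K_F,L,m,\bar t\,)$ such that
\begin{equation}\label{eq:lip}
\mathrm{Lip}(\gamma)\le C_0(1+|\gamma(0)|)
\end{equation}
for all $\gamma\in\bigcup_xS^{\bth}(x)$, whenever $\sup_s|\theta_s|_p\le m$ or $\bth$ is admissible with $|\theta_0|_p\le m$.
\item The set $\mathcal K(\mu)$ of all $\bet\in\mathscr P(\Gamma_t)$ with $\eta_0=\mu$ that are concentrated on curves satisfying \eqref{eq:lip} is convex and compact. The map $\bet\mapsto(\eta_s)_s$ is continuous from $\mathcal K(\mu)$ to $C([0,t];\Pp)$.
\item The map $\bth\mapsto\Xi(\mu,\bth)$ has closed graph and nonempty compact convex images.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $|\dot\gamma(s)|\le K_F+L|\theta_s|_p+L|\gamma(s)|$. If $\bth$ is admissible, this also gives $|\theta_s|_p\le m+\int_0^s(K_F+2L|\theta_\tau|_p)\,d\tau$. Gr\"onwall's lemma applies in both cases.

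(2) The curves satisfying \eqref{eq:lip} form a closed set, and those with $|\gamma(0)|\le n$ form a compact set. Hence $\mathcal K(\mu)$ is closed and tight, and it is clearly convex. Since $|\gamma(s)|\le(1+C_0t)(1+|\gamma(0)|)$ and the law of $\gamma(0)$ is fixed, the marginals have uniformly integrable $p$-th moments. So narrow convergence in $\mathcal K(\mu)$ implies $W_p$-convergence of each marginal. The convergence is uniform in $s$, because the curves $s\mapsto\eta_s$ are equi-Lipschitz.

(3) Convexity is clear, and the flow of $f(\theta_s,\cdot,0)$ provides an element. Let $\bth^n\to\bth$ and $\bet^n\to\bet$, with $\bet^n\in\Xi(\mu,\bth^n)$. Each $\gamma\in\supp\bet$ is a uniform limit of solutions relative to $\bth^n$, by \cite[Proposition 5.1.8]{AGS}. Since $F$ is continuous with compact convex images, $\gamma$ is a solution relative to $\bth$, by the convergence theorem \cite[Section 1.4]{AC}. Thus the graph is closed, and compactness follows from (1) and (2).
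\end{proof}

\begin{lemma}[Filippov-type estimates]\label{lem:fil}
Let $X$ be a random curve with law in $\Xi(\mu,\bth)$. Let $Y_0\in L^p$ be defined on the same space, with law $\mu'$, and put $\delta=\|Y_0-X_0\|_p$.
\begin{enumerate}
\item If $\bth'$ is an environment with $\sup_sW_p(\theta_s,\theta'_s)\le\rho$, then $Y_0$ extends to a random curve $Y$ with law in $\Xi(\mu',\bth')$ such that
\[\|Y_s-X_s\|_p\le e^{\Lambda s}(\delta+\Lambda s\rho).\]
\item If $\theta_s=\Law X_s$ for all $s$, then $Y_0$ extends to a random curve $Y$ representing an admissible trajectory, such that
\[\|(Y_s-X_s)-(Y_0-X_0)\|_p\le(e^{2\Lambda s}-1)\delta.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Solve $\dot Y_s=f(\theta'_s,Y_s,\dot X_s)$ pathwise by Picard iteration, which preserves measurability. Since $\dot X_s=f(\theta_s,X_s,\dot X_s)$, we have
\[|\dot Y_s-\dot X_s|\le\Lambda\big(W_p(\theta_s,\theta'_s)+|Y_s-X_s|\big),\]
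and (1) follows from Gr\"onwall's lemma.

For two environments $\bth^1,\bth^2$, the corresponding solutions satisfy
\[|Y^1_s-Y^2_s|\le\Lambda\int_0^se^{\Lambda(s-\tau)}W_p(\theta^1_\tau,\theta^2_\tau)\,d\tau.\]
Hence $\bth'\mapsto(\Law Y_s)_s$ is a contraction for the complete metric $\sup_se^{-3\Lambda s}W_p(\theta^1_s,\theta^2_s)$. Its fixed point is admissible and satisfies $\|\dot Y_s-\dot X_s\|_p\le2\Lambda\|Y_s-X_s\|_p$. This gives (2).
\end{proof}

We will use the following consequence of (2). If $\nu$ is reached from $\mu$ at time $s$, then from any $\mu'$ one reaches at time $s$ some $\nu'$ with
\begin{equation}\label{eq:fil}
W_p(\nu,\nu')\le e^{2\Lambda s}W_p(\mu,\mu').
\end{equation}

\section{Generalized targets}\label{sec:targets}

Let $\Phi$ be a nonempty family of continuous functions with $\|\phi\|_*:=\sup_x|\phi(x)|/(1+|x|^p)<+\infty$. We put
\[L_\phi(\mu):=\int_{\Rd}\phi\,d\mu,\qquad\sigma_\Phi:=\sup_{\phi\in\Phi}L_\phi,\qquad\tilde S:=\{\mu\in\Pp:\ \sigma_\Phi(\mu)\le0\}.\]
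An observable $\phi\in\Phi$ is \emph{active} at $\hat\mu\in\tilde S$ if $L_\phi(\hat\mu)=0$. Our second standing assumption is the following.

\begin{hypothesis}\label{HPhi}
For every $m>0$ there is a nondecreasing function $\omega_m$, with $\omega_m(0^+)=0$, such that
\[|L_\phi(\nu)-L_\phi(\nu')|\le\omega_m(W_p(\nu,\nu'))\qquad\text{for all }\phi\in\Phi\text{ and }|\nu|_p,|\nu'|_p\le m.\]
\end{hypothesis}

Since bounded subsets of $\Pp$ are tight, this holds for every finite family of bounded continuous functions.

\begin{definition}[Lipschitz and saturated families]
The family $\Phi$ is \emph{Lipschitz} if there is $M$ such that
\[|\phi(x)-\phi(y)|\le M(1+|x|+|y|)^{p-1}|x-y|\qquad\text{for all }\phi\in\Phi,\ x,y\in\Rd.\]
It is \emph{saturated} if every convex combination of its elements is a nonnegative multiple of one of its elements.
\end{definition}

By H\"older's inequality, a Lipschitz family satisfies Hypothesis \ref{HPhi} with linear $\omega_m$. Passing to the convex hull makes $\Phi$ saturated and changes neither $\tilde S$ nor $\omega_m$. For equality constraints, however, the convex hull contains the zero function, which no agent can decrease. The next choice avoids this.

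\begin{example}[Finitely many constraints]\label{ex:finite}
Let $\{\psi_1,\dots,\psi_n\}\ne\{0\}$ satisfy Hypothesis \ref{HPhi}, and let $\tilde S=\{L_{\psi_i}\le0\text{ for all }i\}$. An equality is imposed by listing both $\psi$ and $-\psi$. The family
\[\Phi=\Big\{\phi=\sum_i\xi_i\psi_i:\ \xi_i\ge0,\ \|\phi\|_*=1\Big\}\]
defines the same target. It is saturated and is a compact subset of a finite-dimensional space. It satisfies Hypothesis \ref{HPhi}, and it is Lipschitz if $\{\psi_1,\dots,\psi_n\}$ is.
\end{example}

For $\alpha>0$ put
\[\phi^\alpha(x;v):=\sup\Big\{\frac{\phi(y+\eps v)-\phi(y)}{\eps}:\ |y-x|<\alpha,\ 0<\eps<\alpha\Big\}.\]
As $\alpha\downarrow0$, this decreases to Clarke's directional derivative $\phi^\circ(x;v)$.

\begin{definition}[Qualification]
A Lipschitz family $\Phi$ is \emph{qualified} at $\hat\mu\in\tilde S$ if one of the following holds for some $\alpha\in\,]0,1]$, where $\Phi_\alpha:=\{\phi\in\Phi:L_\phi(\hat\mu)\ge-\alpha\}$.
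\begin{itemize}
\item[(Q1)] There is a Borel vector field $w$, with $|w|\le1$, such that $\int\phi^\alpha(x;w(x))\,d\hat\mu(x)\le-\alpha$ for all $\phi\in\Phi_\alpha$.
\item[(Q2)] $p=1$, and there is $\nu\in\mathscr P_1$ such that $L_\phi(\nu)\ge\alpha$ for all $\phi\in\Phi_\alpha$.
\end{itemize}
\end{definition}

\begin{remark}
Qualification does not involve $F$. For finite $\Phi$, dominated convergence shows that (Q1) is the Mangasarian--Fromovitz condition: for some $w$, one has $\int\phi^\circ(x;w(x))\,d\hat\mu<0$ for all active $\phi$.

Let $\Phi=\{\phi\}$. Then (Q1) holds if $\phi^\circ(x_0;v)<0$ for some $x_0\in\supp\hat\mu$ and some unit vector $v$: take $w=v$ near $x_0$ and $w=0$ elsewhere. If $p=1$, then (Q2) holds unless $\tilde S$ is the whole space.
\end{remark}

\begin{definition}[Neutral drift]\label{def:neutral}
A \emph{neutral drift} is an $L$-Lipschitz selection $b$ of $F$ of one of the following two kinds.
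\begin{enumerate}
\item $b\equiv0$. In this case we put $\ell_\phi:=0$.
\item $\Phi\subseteq C^1(\Rd)$, and the functions $\ell_\phi(\theta,x):=\langle\nabla\phi(x),b(\theta,x)\rangle$ satisfy
\begin{equation}\label{eq:neutral}
\int_{\Rd}\ell_\phi(\nu,x)\,d\nu(x)\le0\qquad\text{for all }\nu\in\Pp,\ \phi\in\Phi.
\end{equation}
Moreover, for each $m$ there is $M_m$ such that, for $\phi\in\Phi$ and $|\theta|_p,|\theta'|_p\le m$,
\[|\ell_\phi(\theta,x)-\ell_\phi(\theta',y)|\le M_m(1+|x|+|y|)^{p-1}\big(W_p(\theta,\theta')+|x-y|\big).\]
\end{enumerate}
We write $J_\phi(\theta,\nu):=\int\ell_\phi(\theta,x)\,d\nu(x)$. By H\"older's inequality, these functions are Lipschitz on bounded subsets of $\Pp\times\Pp$, uniformly in $\phi\in\Phi$.
\end{definition}

\begin{example}
Let $p=2$, and let the state $x=(y,v)$ consist of a position and a velocity. Consider the alignment drift $b(\nu,x)=(v,K*\nu(x))$, where $K$ is Lipschitz and odd and $\langle K(y,v),v\rangle\le0$. Symmetrizing the double integral in \eqref{eq:neutral} shows that $b$ is neutral for an upper bound on $\int|v|^2d\mu$ and for a prescribed value of $\int v\,d\mu$.
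\end{example}

\section{The generalized minimum time function}\label{sec:time}

\begin{definition}[Minimum time, radius and depth]
We set $\tilde T_p(\mu):=\inf\{t\ge0:\mathcal A_t(\mu)\cap\tilde S\ne\emptyset\}$. For $\hat\mu\in\tilde S$ and $t>0$ we define
\begin{align*}
R_{\hat\mu}(t)&:=\sup\{\delta\ge0:\ \mathcal A_t(\mu)\cap\tilde S\ne\emptyset\text{ whenever }W_p(\mu,\hat\mu)\le\delta\},\\
D_{\hat\mu}(t)&:=-\inf\{\sigma_\Phi(\nu):\ \nu\in\mathcal A_t(\hat\mu)\}.
\end{align*}
We say that \emph{STLA holds at} $\hat\mu$ if $R_{\hat\mu}(t)>0$ for all $t>0$.
\end{definition}

Both functions are nonnegative and nondecreasing. The property (STLA) of \cite{CM} is STLA at every point of $\tilde S$. It implies that $\tilde T_p$ is continuous wherever it is finite \cite[Proposition 5.4]{CM}.

\begin{theorem}[Necessary and sufficient condition for STLA]\label{thm:A}
Assume Hypotheses \ref{HF} and \ref{HPhi}, and let $\hat\mu\in\tilde S$.
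\begin{enumerate}
\item If $D_{\hat\mu}(t)>0$, then $R_{\hat\mu}(t)>0$.
\item Suppose that $\sigma_\Phi(\hat\mu)=0$ and that $\Phi$ is Lipschitz and qualified at $\hat\mu$. Then there are $c,C,t_0>0$ such that
\[c\,D_{\hat\mu}(t)\le R_{\hat\mu}(t)\le C\,D_{\hat\mu}(t)\qquad\text{for }0<t\le t_0.\]
In particular, STLA holds at $\hat\mu$ if and only if $D_{\hat\mu}(t)>0$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We drop the subscript $\hat\mu$.

(1) Choose $\nu\in\mathcal A_t(\hat\mu)$ with $\sigma_\Phi(\nu)\le-D(t)/2$. Let $W_p(\mu,\hat\mu)\le\delta\le1$. By \eqref{eq:fil} there is $\nu'\in\mathcal A_t(\mu)$ with
\[\sigma_\Phi(\nu')\le-D(t)/2+\omega_m(e^{2\Lambda t}\delta),\]
where $m$ is a moment bound given by Lemma \ref{lem:comp}. The right-hand side is nonpositive for small $\delta$.

(2) Let $t\le1$. Below, $C$ denotes constants independent of $t$, $\eps$ and $\phi$. By Lemma \ref{lem:comp}, $D(t)\le Ct$. Since $\omega_m$ is linear, the proof of (1) gives the lower bound.

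For the upper bound, let $0<\eps<\alpha/2$ and let $Y_0$ have law $\hat\mu$. We define a perturbation $X_0$ of $Y_0$ as follows.
\begin{itemize}
\item Under (Q1), put $X_0=Y_0-\eps w(Y_0)$.
\item Under (Q2), take $Z$ with law $\nu$ and an event $\Omega_0$ of probability $\eps$, with $Y_0,Z,\Omega_0$ independent. Put $X_0=Z$ on $\Omega_0$ and $X_0=Y_0$ elsewhere.
\end{itemize}
In both cases $\|X_0-Y_0\|_p\le N\eps$, with $N>0$ independent of $\eps$.

Suppose that $N\eps<R(t)$. Then $X_0$ extends to a random curve $X$ that represents an admissible trajectory, with $\Law X_s\in\tilde S$ for some $s\le t$. Lemma \ref{lem:fil}(2) gives $Y$ with $\Law Y_s\in\mathcal A_t(\hat\mu)$ and
\begin{equation}\label{eq:shift}
\|Y_s-X_s-(Y_0-X_0)\|_p\le Ct\eps.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\E\phi(Y_s)-\E\phi(X_s)\le\eps(-\alpha+Ct)\qquad\text{for all }\phi\in\Phi_\alpha.
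\end{equation}

Assume (Q1). By \eqref{eq:shift}, replacing $Y_s$ with $X_s+\eps w(Y_0)$ changes $\E\phi(Y_s)$ by at most $Ct\eps$. Outside the event $\Omega_1=\{|X_s-X_0|\ge\alpha/2\}$ we have $|X_s-Y_0|<\alpha$, and so
\[\phi(X_s+\eps w(Y_0))-\phi(X_s)\le\eps\,\phi^\alpha(Y_0;w(Y_0)).\]
On $\Omega_1$, both sides are bounded in absolute value by $C\eps(1+|X_s|+|Y_0|)^{p-1}$. By \eqref{eq:lip} and Markov's inequality, $\mathbb P(\Omega_1)^{1/p}\le Ct$. H\"older's inequality now gives \eqref{eq:claim}.

Assume (Q2). By \eqref{eq:shift}, the complement of $\Omega_0$ contributes at most $Ct\eps$ to the left-hand side of \eqref{eq:claim}. On $\Omega_0$, estimate \eqref{eq:lip} gives
\[\phi(Y_s)-\phi(X_s)\le\phi(Y_0)-\phi(Z)+Ct(1+|Y_0|+|Z|).\]
By independence, $\Omega_0$ contributes at most $\eps(L_\phi(\hat\mu)-L_\phi(\nu)+Ct)\le\eps(-\alpha+Ct)$. This proves \eqref{eq:claim}.

Now $\E\phi(X_s)\le0$ for all $\phi\in\Phi$, and $\E\phi(Y_s)\le-\alpha+Ct$ for $\phi\notin\Phi_\alpha$. If $Ct\le\alpha/2$, we conclude that $\sigma_\Phi(\Law Y_s)\le-\alpha\eps/2$. Taking the supremum over $\eps$,
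\[D(t)\ge\frac\alpha2\min\Big\{\frac\alpha2,\frac{R(t)}N\Big\}.\]
For small $t$ we have $D(t)<\alpha^2/4$, and therefore $R(t)\le2ND(t)/\alpha$.
\end{proof}

\begin{remark}[Relation with $(r,Q)$-attainability]
In the setting of part (2), the condition $D_{\hat\mu}>0$ follows from any sufficient condition for STLA, and in particular from $(r,Q)$-attainability. It is strictly weaker, even when imposed at all points of the target. Take $d=1$, $F\equiv[-1,1]$ and $\Phi=\{\arctan\}$. Translation to the left gives $D_{\hat\mu}>0$ for all $\hat\mu\in\tilde S$. For $\mu_n=\frac23\delta_n+\frac13\delta_{-n}$ we have $\sigma_\Phi(\mu_n)\to\pi/6$, while the decrease available in time $1$ tends to $0$. So no continuous $r$ and $Q$ exist.
\end{remark}

\begin{remark}[On Hypothesis \ref{HPhi}]
In \cite[Theorem 5.9]{CM}, $\sigma_\Phi$ is only assumed to be bounded above near the target, and its continuity is deduced from convexity. That step fails in $\Pp$, and some continuity has to be assumed. Take $d=2$, $F\equiv[-1,1]\times\{0\}$, $L=1$ and
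\[\Phi=\{4\,\mathrm{dist}(x_1,2\mathbb Z)-2+\min\{1,n|x_2|\}:\ n\in\mathbb N\}.\]
Then $\sigma_\Phi\le3$. If $\sigma_\Phi(\mu)>0$, then $\int\mathrm{dist}(x_1,2\mathbb Z)\,d\mu>1/4$, so moving towards $2\mathbb Z$ for a time $t\le1$ lowers $\sigma_\Phi$ by at least $t$. Hence the target is $(r,Q)$-attainable with $r(q)=\min\{q,1/2\}$ and $Q(t,q)=-te^{q-3}/2$. However, $\delta_{(1/2,0)}\in\tilde S$, while $\tilde T_p(\delta_{(1/2,\eps)})=1/4$ for all $\eps\ne0$.
\end{remark}

The depth $D_{\hat\mu}$ still refers to the controlled interacting system. We now replace it with the value of a control problem in $\Rd$.

\begin{definition}[Single-agent gain]
Let $b$ be a neutral drift and $\hat\mu\in\tilde S$. Let $\hat\bth$ be the trajectory from $\hat\mu$ of the uncontrolled dynamics $\{b\}$; it exists and is unique by the contraction argument of Lemma \ref{lem:fil}. We set
\[
V_t\phi(x):=\min_{\gamma\in S^{\hat\bth}(x)}\Big\{\phi(\gamma(t))-\int_0^t\ell_\phi(\hat\theta_s,\gamma(s))\,ds\Big\},\qquad
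g_{\hat\mu}(t):=-\sup_{\phi\in\Phi}\int_{\Rd}V_t\phi\,d\hat\mu.
\]
\end{definition}

If $b\equiv0$, then $\hat\theta_s\equiv\hat\mu$. In this case $V_t\phi(x)$ is the least value of $\phi$ that can be reached from $x$ within time $t$ under the frozen inclusion $\dot\gamma\in F(\hat\mu,\gamma)$.

In general, following the drift shows that $V_t\phi\le\phi$, so $g_{\hat\mu}\ge0$. The map $x\mapsto S^{\hat\bth}(x)$ has compact images, and it is Lipschitz by Lemma \ref{lem:fil}(1). Hence $V_t\phi$ is continuous, and the minimizers admit a Borel selection.

\begin{theorem}[Single-agent condition for STLA]\label{thm:B}
Assume Hypotheses \ref{HF} and \ref{HPhi}. Let $\Phi$ be saturated and let $b$ be a neutral drift. For every $m_0>0$ there are $t_0,c>0$ with the following property. Let $\hat\mu\in\tilde S$ with $|\hat\mu|_p\le m_0$, let $0<t\le t_0$, and suppose that $g_{\hat\mu}(t)\ge a$ for some $a\in\,]0,1]$. Then:
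\begin{enumerate}
\item $R_{\hat\mu}(t)>0$;
\item if $\Phi$ is Lipschitz, then $R_{\hat\mu}(t)\ge c\,a\min\{1,(a/t^2)^p\}$.
\end{enumerate}
In particular, STLA holds at $\hat\mu$ if $g_{\hat\mu}(t)>0$ for all small $t>0$.
\end{theorem}

\begin{proof}
Put $m=m_0+2$ and $\omega=\omega_m$. Let $M'$ be a common Lipschitz constant of the functions $J_\phi$ on pairs of measures with $|\cdot|_p\le m$. Let $C_0$ be given by Lemma \ref{lem:comp} for $m$ and $\bar t=1$, and put $C_1=C_0(1+m)$. Choose $t_0\le1$ with $\Lambda t_0\le1/4$ and $C_1t_0\le1/8$.

\medskip

\emph{Step 1: choice of the parameters.} For $\lambda\in\,]0,1]$ and $\delta\in\,]0,1/12]$ define
\[\rho:=6\delta+4C_1\lambda^{1/p}t\le1,\qquad\eps:=2\delta+2\Lambda t\rho\le2\delta+\rho/2.\]
We choose $\lambda$ and $\delta$ so that
\begin{equation}\label{eq:par}
\omega(\eps)+M't(\rho+\eps)\le\frac a2,\qquad\omega(\delta)\le\frac{\lambda a}2.
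\end{equation}
This is always possible, by taking first $\lambda$ and then $\delta$ small.

If $\Phi$ is Lipschitz, the two left-hand sides in \eqref{eq:par} are at most $C_2(\delta+\lambda^{1/p}t^2)$ and $C_2\delta$, where $C_2\ge3$ depends only on $m_0$ and on the data. We can then take
\[\lambda=\min\Big\{1,\Big(\frac a{4C_2t^2}\Big)^p\Big\},\qquad\delta=\frac{\lambda a}{4C_2}\ge(4C_2)^{-p-1}a\min\Big\{1,\Big(\frac a{t^2}\Big)^p\Big\}.\]
So both assertions follow once we prove that every $\mu$ with $W_p(\mu,\hat\mu)\le\delta$ can be steered to $\tilde S$ at time $t$. Fix such a $\mu$.

Let $\Theta$ be the set of environments $\bth$ on $[0,t]$ with $\sup_sW_p(\theta_s,\hat\theta_s)\le\rho$. By Lemma \ref{lem:comp}, $W_p(\hat\theta_s,\hat\mu)\le C_1t$. Hence $|\theta_s|_p\le m$ for $\bth\in\Theta$, and $\Xi(\mu,\bth)\subseteq\mathcal K(\mu)$. Each $\bze\in\Xi(\mu,\bth)$ therefore satisfies $W_p(\zeta_s,\mu)\le C_1t$, so that
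\begin{equation}\label{eq:far}
|\zeta_s|_p\le m,\qquad W_p(\zeta_s,\hat\theta_s)\le\delta+2C_1t.
\end{equation}
For $\phi$ in the linear span of $\Phi$, define
\[
I_\phi(\bth,\bze):=L_\phi(\zeta_t)-\int_0^tJ_\phi(\theta_s,\zeta_s)\,ds,\qquad
H_\phi(\bth,\bze):=(1-\lambda)L_\phi(\mu)+\lambda I_\phi(\bth,\bze).
\]
The quantity $H_\phi(\bth,\bze)$ is linear in $\phi$ and affine in $\bze$. By Lemma \ref{lem:comp}(2), it is continuous on $\Theta\times\mathcal K(\mu)$.

\medskip

\emph{Step 2: one observable.} We show that for $\bth\in\Theta$ and $\phi\in\Phi$ there is $\bze\in\Xi(\mu,\bth)$ with $H_\phi(\bth,\bze)\le0$.

Push $\hat\mu$ forward by a Borel selection of minimizers for $V_t\phi$. This gives $\hat\bze\in\Xi(\hat\mu,\hat\bth)$ with $|\hat\zeta_s|_p\le m$ and
\[I_\phi(\hat\bth,\hat\bze)=\int V_t\phi\,d\hat\mu\le-a.\]
Apply Lemma \ref{lem:fil}(1) to an optimal coupling of $\hat\mu$ and $\mu$. Since $e^{\Lambda t}\le2$, we obtain $\bze\in\Xi(\mu,\bth)$ with $W_p(\zeta_s,\hat\zeta_s)\le\eps$ for all $s$. By \eqref{eq:par},
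\[I_\phi(\bth,\bze)\le-a+\omega(\eps)+M't(\rho+\eps)\le-a/2.\]
Since $L_\phi(\hat\mu)\le0$, we also have $L_\phi(\mu)\le\omega(\delta)\le\lambda a/2$. Hence $H_\phi(\bth,\bze)\le0$.

\medskip

\emph{Step 3: all observables at once.} For $\bth\in\Theta$ put
\[\mathcal N(\bth):=\{\bze\in\Xi(\mu,\bth):\ H_\phi(\bth,\bze)\le0\text{ for all }\phi\in\Phi\}.\]
The map $\mathcal N$ has closed graph and compact convex images. To show that they are nonempty, by compactness it is enough to consider finitely many $\phi_1,\dots,\phi_n\in\Phi$.

The image of $\Xi(\mu,\bth)$ under $\bze\mapsto(H_{\phi_i}(\bth,\bze))_i$ is a compact convex subset of $\mathbb R^n$. Suppose that it does not meet $]-\infty,0]^n$. Strict separation then gives a convex combination $\psi$ of the $\phi_i$ with $H_\psi(\bth,\cdot)>0$ on all of $\Xi(\mu,\bth)$. But $\psi$ is a nonnegative multiple of some $\phi\in\Phi$, and this contradicts Step 2.

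\medskip

\emph{Step 4: the fixed point.} For $\bth\in\Theta$, let $\bbe^{\bth}\in\Xi(\mu,\bth)$ be the law of the solution of $\dot\gamma(s)=b(\theta_s,\gamma(s))$ with initial law $\mu$. By Lemmas \ref{lem:comp}(3) and \ref{lem:fil}(1), applied to the dynamics $\{b\}$, it depends continuously on $\bth$ and satisfies $W_p(\beta^{\bth}_s,\hat\theta_s)\le\eps$. Define
\[\Psi(\bth):=(1-\lambda)\bbe^{\bth}+\lambda\,\mathcal N(\bth)\subseteq\Xi(\mu,\bth).\]
If $\bet\in\Psi(\bth)$, then \eqref{eq:convex} and \eqref{eq:far} give
\[W_p(\eta_s,\hat\theta_s)\le\eps+\lambda^{1/p}(\delta+2C_1t)\le\frac\rho2+3\delta+2C_1\lambda^{1/p}t=\rho.\]
Hence $\Psi(\bth)$ is contained in
\[\mathcal K_\rho:=\{\bet\in\mathcal K(\mu):\ (\eta_s)_s\in\Theta\}.\]
This set is compact by Lemma \ref{lem:comp}(2) and convex by \eqref{eq:convex}. It is nonempty because it contains $\Psi(\hat\bth)$. The map $\bet\mapsto\Psi((\eta_s)_s)$ on $\mathcal K_\rho$ has closed graph and nonempty convex images. By Theorem \ref{thm:KF}, it has a fixed point
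\[\bet=(1-\lambda)\bbe^{\bth}+\lambda\bze,\qquad\theta_s=\eta_s,\qquad\bze\in\mathcal N(\bth).\]
In particular, $\bth$ is an admissible trajectory from $\mu$.

\medskip

\emph{Step 5: the endpoint.} Let $\phi\in\Phi$. We have
\[L_\phi(\beta^{\bth}_t)=L_\phi(\mu)+\int_0^tJ_\phi(\theta_s,\beta_s^{\bth})\,ds.\]
This is trivial if $b\equiv0$, and otherwise follows from the chain rule and Fubini's theorem. Since $J_\phi$ is affine in its second argument, \eqref{eq:neutral} gives
\[L_\phi(\theta_t)=(1-\lambda)L_\phi(\beta^{\bth}_t)+\lambda L_\phi(\zeta_t)=H_\phi(\bth,\bze)+\int_0^tJ_\phi(\theta_s,\theta_s)\,ds\le0.\]
Thus $\theta_t\in\tilde S$.
\end{proof}

For agents that can stand still, the condition can be tested at individual points of the support. It is also the weakest possible one in terms of the frozen dynamics.

\begin{corollary}[STLA for all interactions]\label{cor:equiv}
Let $G:\Rd\rightrightarrows\Rd$ be Lipschitz, with compact convex images containing $0$. Let $\Phi$ satisfy Hypothesis \ref{HPhi} and be saturated and compact for $\|\cdot\|_*$. Let $\hat\mu\in\tilde S$, and assume the following nondegeneracy condition: every active observable is positive somewhere. Then the following are equivalent.
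\begin{itemize}
\item[(a)] STLA holds at $\hat\mu$ for every $F$ that satisfies Hypothesis \ref{HF}, with any $L$, and is such that $F(\hat\mu,\cdot)=G$ and $0\in F(\nu,x)$ for all $(\nu,x)$.
\item[(b)] STLA holds at $\hat\mu$ for the non-interacting dynamics $F(\nu,x)=G(x)$.
\item[(c)] For every active $\phi$ and every $t>0$, some solution of $\dot\gamma\in G(\gamma)$ with $\gamma(0)\in\supp\hat\mu$ satisfies $\phi(\gamma(t))<\phi(\gamma(0))$.
\end{itemize}
\end{corollary}

\begin{proof}
We take $b\equiv0$, so that $V_t\phi$ depends only on $G$. Clearly (a) implies (b).

Assume (c). The function $V_t\phi$ is continuous and at most $\phi$. If $\phi$ is active, the inequality is strict at a point of $\supp\hat\mu$. Hence $\int V_t\phi\,d\hat\mu<0$ for every $\phi\in\Phi$, active or not. By \eqref{eq:lip}, this integral is Lipschitz in $\phi$ for $\|\cdot\|_*$. By compactness $g_{\hat\mu}(t)>0$, and Theorem \ref{thm:B} gives (a).

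Suppose that (c) fails for some $\phi$ and $t$, so that $V_t\phi=\phi$ on $\supp\hat\mu$. Since $0\in G$, the same holds for all smaller times. Choose $x_0$ with $\phi(x_0)>0$, and decrease $t$ so that $V_t\phi(x_0)>0$. Put $\mu^\eps=(1-\eps)\hat\mu+\eps\delta_{x_0}$. Under the dynamics $G$, every $\nu\in\mathcal A_t(\mu^\eps)$ satisfies
\[L_\phi(\nu)\ge\int V_t\phi\,d\mu^\eps=\eps\,V_t\phi(x_0)>0.\]
Since $\mu^\eps\to\hat\mu$ as $\eps\to0$, (b) fails.
\end{proof}

\begin{corollary}[H\"older estimates]\label{cor:holder}
In the setting of Theorem \ref{thm:B}, let $\Phi$ be Lipschitz. Let $k\ge1$ and
\[\kappa:=k+p\max\{k-2,0\}.\]
\begin{enumerate}
\item If there are $c_1,t_1>0$ with $g_{\hat\mu}(t)\ge c_1t^k$ for $0<t\le t_1$, then $\tilde T_p(\mu)\le CW_p(\mu,\hat\mu)^{1/\kappa}$ for $\mu$ near $\hat\mu$.
\item If this assumption holds at all $\hat\mu\in\tilde S$, with locally uniform $c_1$ and $t_1$, then $\{\tilde T_p<+\infty\}$ is open and $\tilde T_p$ is locally $1/\kappa$-H\"older on it.
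\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:B} gives $c_2,t_2>0$ such that
\begin{equation}\label{eq:Rk}
R_{\hat\mu}(t)\ge c_2t^\kappa\qquad\text{for }0<t\le t_2.
\end{equation}
This proves (1).

For (2) we adapt the classical propagation argument, see for instance \cite{BFS}. Let $\tilde T_p(\mu_*)<\bar t<+\infty$ and put $A=e^{2\Lambda\bar t}$. By Lemma \ref{lem:comp}, the closure $K$ of $\mathcal A_{\bar t}(\mu_*)$ is compact. The set $\tilde S$ is closed, and the constants in \eqref{eq:Rk} are locally uniform. So there is $\rho>0$ such that \eqref{eq:Rk} holds, with the same constants, at all $\hat\mu\in\tilde S$ within distance $\rho$ of $K$.

Let $U$ be the ball around $\mu_*$ of radius $\rho'$, where $A\rho'\le\rho$ and $2A\rho'<c_2t_2^\kappa$. Take $\mu,\mu'\in U$, and suppose that $\hat\mu\in\tilde S$ is reached from $\mu$ at a time $s<\bar t$. By \eqref{eq:fil}, $\hat\mu$ lies within $\rho$ of $K$, and from $\mu'$ one reaches at time $s$ a point within $AW_p(\mu,\mu')$ of $\hat\mu$. By \eqref{eq:Rk} and concatenation,
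\[\tilde T_p(\mu')\le\tilde T_p(\mu)+\big(AW_p(\mu,\mu')/c_2\big)^{1/\kappa}\qquad\text{whenever }\tilde T_p(\mu)<\bar t.\]
The choice $\mu=\mu_*$ shows that $\tilde T_p<\bar t$ on $U$, after shrinking $U$. We may then exchange $\mu$ and $\mu'$.
\end{proof}

\section{Comparison with classical attainability}\label{sec:comp}

We first show that the usual bracket conditions survive any Lipschitz interaction that lets the agents stand still. The brackets are taken in the variable $x$ only.

\begin{proposition}[Lie bracket condition]\label{prop:bracket}
Assume Hypothesis \ref{HF}, and that $0\in F(\nu,x)$ for all $(\nu,x)$. Let $\Phi$ be as in Example \ref{ex:finite}, where the $\psi_i$ form a Lipschitz family of $C^1$ functions. Let $\hat\mu\in\tilde S$, and let $h_1,\dots,h_l$ be smooth vector fields with $\pm h_i(x)\in F(\hat\mu,x)$ for all $x$. Consider the condition
\begin{itemize}
\item[$(\mathrm H_k)$] for every active $\phi$ there are $x\in\supp\hat\mu$ and an iterated bracket $Z$ of the $h_i$, of length at most $k$, such that $\langle\nabla\phi(x),Z(x)\rangle\ne0$.
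\end{itemize}
If $(\mathrm H_k)$ holds at $\hat\mu$, then Corollary \ref{cor:holder}(1) applies. If it holds at every $\hat\mu\in\tilde S$, with fields $h_i(\hat\mu,x)$ that are continuous in $(\hat\mu,x)$ together with all their $x$-derivatives, then Corollary \ref{cor:holder}(2) applies.
\end{proposition}

\begin{proof}
We use the commutator formula, see for instance \cite{Jean}. For a bracket $Z$ of length $j$ and for either sign, a fixed concatenation of arcs of the fields $\pm h_i$, each of duration $\tau$, takes $y$ to $y\pm\tau^jZ(y)+O(\tau^{j+1})$. The remainder is controlled by finitely many derivatives of the $h_i$ near $y$.

Take $b\equiv0$. Let $\phi_0\in\Phi$ be active, and let $x$ and $Z$ be given by $(\mathrm H_k)$. The formula provides an open ball $B\ni x$ and $c>0$ such that $V_t\phi\le\phi-ct^k$ on $B$, for all small $t$ and all $\phi\in\Phi$ near $\phi_0$. Here we use that $\Phi$ lies in a finite-dimensional space of $C^1$ functions. For these $\phi$,
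\[\int V_t\phi\,d\hat\mu\le-c\,\hat\mu(B)\,t^k,\qquad\hat\mu(B)>0.\]
If $\phi_0$ is not active, then $\int V_t\phi\,d\hat\mu\le L_\phi(\hat\mu)\le L_{\phi_0}(\hat\mu)/2<0$ for $\phi$ near $\phi_0$. Covering $\Phi$ by finitely many such neighbourhoods gives $g_{\hat\mu}(t)\ge c_1t^k$ for small $t$.

Under the continuity assumption, the same estimates hold, with smaller constants, at all $\hat\mu'\in\tilde S$ near $\hat\mu$. Indeed, the fields and their derivatives converge locally uniformly as $\hat\mu'\to\hat\mu$, and $\hat\mu'\mapsto\hat\mu'(B)$ is lower semicontinuous.
\end{proof}

For example, if the target prescribes the barycentre, then $(\mathrm H_k)$ asks that the values of the brackets of length at most $k$, taken at all points of $\supp\hat\mu$ together, span $\Rd$. In contrast with \cite{GPS}, no derivative in the measure is needed. On the other hand, our agents are controlled individually, and $(\mathrm H_k)$ does not see directions created by the interaction. So neither criterion contains the other.

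\medskip

For $k\le2$ we recover the classical exponent $1/k$. For $k\ge3$ our exponent is smaller and depends on $p$. This loss does occur, even for symmetric systems.

\begin{proposition}[Optimality of the exponent]\label{prop:sharp}
Let $p\ge1$, let $k\ge2$ be an integer, and put $\kappa=k+p(k-2)$. Take $d=3$, $\Phi=\{x_3\}$ and $\hat\mu=\delta_0$. There is a map $F=-F$ satisfying Hypothesis \ref{HF} and $(\mathrm H_k)$ at $\hat\mu$ such that, for $b\equiv0$ and small $t$,
\[g_{\hat\mu}(t)=\frac{t^k}k,\qquad c\,t^\kappa\le R_{\hat\mu}(t)\le\frac{t^\kappa}\kappa.\]
For the frozen dynamics $F(\hat\mu,\cdot)$, the radius is comparable with $t^k$.
\end{proposition}

\begin{proof}
Fix a smooth, bounded and Lipschitz function $\chi$ with $\chi(s)=s$ on $[-1,1]$. Put
\[z(x)=\chi(x_1)^{k-1},\qquad w(\nu)=\Big(\int|x_1|^p\,d\nu\Big)^{1/p},\qquad A(\nu,x)=\mathrm{sgn}(z(x))\,\big(|z(x)|-w(\nu)\big)^+,\]
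and let
\[F(\nu,x)=\{(u_1,u_2,u_2A(\nu,x)):\ |u_1|\le1,\ |u_2|\le1\}.\]
Since $z$ and $w$ are Lipschitz, so is $A$, and Hypothesis \ref{HF} holds.

At $\hat\mu$ we have $A=z$. The fields $h_1=\partial_1$ and $h_2=\partial_2+z\,\partial_3$ satisfy $\mathrm{ad}_{h_1}^{k-1}h_2(0)=(k-1)!\,\partial_3$, which gives $(\mathrm H_k)$. Let $t\le1$. A frozen trajectory from $0$ has $|\gamma_1(s)|\le s$, hence $\gamma_3(t)\ge-t^k/k$, with equality for $u\equiv(1,-1)$. So $g_{\hat\mu}(t)=t^k/k$, and Theorem \ref{thm:B} gives the lower bound on $R_{\hat\mu}$. The depth of the frozen system is also $t^k/k$, so Theorem \ref{thm:A} gives the last assertion.

For the upper bound, let $X=(X^1,X^2,X^3)$ represent an admissible trajectory from $\delta_{(0,0,q)}$, with $q>0$. Fix $s\le1$ and put $w=\|X^1_s\|_p$. We have $|X^1_s|\le s$. If $w>0$, then on the event $\{|X^1_s|^{k-1}>w\}$,
\[|X^1_s|^{k-1}\le\frac{|X^1_s|^{(k-1)(p+1)}}{w^p}\le s^{\kappa-1}\,\frac{|X^1_s|^p}{w^p},\]
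because $(k-1)(p+1)=\kappa-1+p$. Taking expectations,
\[\E|A(\Law X_s,X_s)|=\E\big(|X^1_s|^{k-1}-w\big)^+\le s^{\kappa-1}.\]
This also holds if $w=0$, since then $X^1_s=0$ almost surely. Therefore $\E X^3_s\ge q-s^\kappa/\kappa$, and the target cannot be reached within time $t$ if $q>t^\kappa/\kappa$. Since $W_p(\delta_{(0,0,q)},\delta_0)=q$, the upper bound follows.
\end{proof}

\begin{remark}
This proves optimality for the pointwise estimates of Theorem \ref{thm:B}(2) and Corollary \ref{cor:holder}(1). We do not know whether the exponent is optimal under the locally uniform assumption of Corollary \ref{cor:holder}(2).
\end{remark}

Finally, we show that the assumption $0\in F$ cannot be dropped from Corollary \ref{cor:equiv}(a). If nothing is asked of the interaction, only the first-order condition survives.

\begin{proposition}[Petrov's condition]
Let $\Phi=\{\phi\}$, with $\nabla\phi$ bounded and Lipschitz. Let $L_\phi(\hat\mu)=0$, and suppose that $\nabla\phi$ does not vanish identically on $\supp\hat\mu$. Let $G:\Rd\rightrightarrows\Rd$ be bounded and Lipschitz, with nonempty compact convex images, and put $h(x)=\min_{v\in G(x)}\langle\nabla\phi(x),v\rangle$. Then STLA holds at $\hat\mu$ for every $F$ satisfying Hypothesis \ref{HF} and $F(\hat\mu,\cdot)=G$ if and only if $\int h\,d\hat\mu<0$.
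\end{proposition}

\begin{proof}
Suppose that $\int h\,d\hat\mu<0$. Let $v$ be a Borel selection of $G$ that attains the minimum, and let $Y_0$ have law $\hat\mu$. Solve $\dot Y_s=f(\Law Y_s,Y_s,v(Y_0))$ by the contraction argument of Lemma \ref{lem:fil}. Then $\|\dot Y_s-v(Y_0)\|_p\le2\Lambda\|Y_s-Y_0\|_p\le Cs$, so
\[\E\phi(Y_t)=t\int h\,d\hat\mu+O(t^2).\]
Hence $D_{\hat\mu}(t)>0$ for all $t>0$, and Theorem \ref{thm:A}(1) applies.

Suppose that $\int h\,d\hat\mu\ge0$. The function $h$ is Lipschitz. Choose $c>0$ and $\rho\in\,]0,1[$ such that $\int|\nabla\phi|^2d\nu\ge c$ whenever $W_p(\nu,\hat\mu)\le\rho$. Define
\[F(\nu,x)=G(x)+\frac{\mathrm{Lip}(h)}c\,\min\{1,W_p(\nu,\hat\mu)\}\,\nabla\phi(x).\]
This map is bounded and satisfies Hypothesis \ref{HF}. As long as an admissible trajectory stays within $\rho$ of $\hat\mu$, we have almost everywhere
\[\frac d{ds}L_\phi(\mu_s)\ge\int h\,d\mu_s+\mathrm{Lip}(h)\,W_p(\mu_s,\hat\mu)\ge\int h\,d\hat\mu\ge0.\]
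The images of $\hat\mu$ under $\mathrm{Id}+\eps\nabla\phi$ converge to $\hat\mu$, and they have $L_\phi>0$ for small $\eps>0$. To reach the target they must first leave the ball of radius $\rho$. Since $F$ is bounded, this takes a time bounded away from zero, and STLA fails.
\end{proof}

For instance, the frozen dynamics of Proposition \ref{prop:sharp} satisfies condition (c) of Corollary \ref{cor:equiv}, but has $\int h\,d\hat\mu=0$. Every Lipschitz interaction that lets the agents stand still preserves STLA at $\delta_0$, while some other Lipschitz interaction destroys it.

\end{document}
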